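# On robust regression with high-dimensional predictors of Lévy–Khintchine type

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Karoui, Bean, Bickel, Lim, and Yu described the error of a regression *M*-estimate by two scalar equations when the predictors are Gaussian up to row scalings and $p/n\to\kappa$. We extend their result to designs with i.i.d. entries whose sums converge to any infinitely divisible law. This class includes infinite-variance, sparse, and cellwise contaminated designs. We assume finite-variance errors, row scalings bounded away from 0 and $\infty$, and a convex loss $\rho\ge\rho(0)=0$ with $\sqrt{1+\rho}$ Lipschitz. With a ridge penalty and i.i.d. finite-variance coefficients, the error has a deterministic limit for every such design. Without a penalty, we prove the same for $\kappa<1$ in two settings. The first requires a nondegenerate bulk of entries at the Gaussian scale, and covers median and Huber regression when the errors have a positive density. The second allows pure infinite-variance designs, for even losses with bi-Lipschitz derivative and symmetric errors satisfying a Poincaré inequality. The limits are determined, directly or through a vanishing regularization, by a system whose unknowns are random monotone functions.

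prox function | heavy-tailed predictors | leave-one-out | infinitely divisible laws

Huber (1) asked how regression *M*-estimates behave when the number $p$ of predictors grows with the sample size $n$. For $p/n\to\kappa\in(0,1)$, El Karoui et al. (2) argued that the norm of the error has a deterministic limit $r_\rho(\kappa)$. Their Result 1 computes this limit from two equations involving the proximal mapping of the loss.

Proofs for strongly convex losses were given by El Karoui (3) and by Donoho and Montanari (4). For Gaussian designs, refs. 5 and 6 cover nonsmooth Lipschitz losses with very general errors. Later work showed that the same equations, or their penalized versions, hold for independent entries with enough moments (7–9). Recent extensions to other non-Gaussian designs still use concentration of quadratic forms in the predictors (10). Heavy tails have been studied when a single factor multiplies a whole row (11).

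Such concentration fails when individual entries are heavy tailed, because a few entries then carry a positive share of the norm of a row. The spectra of these matrices are well understood (12–14), and this bears on least squares. For nonlinear estimators, the closest work is that of Takanami, Takahashi, and Kabashima (15). They use the nonrigorous replica method to study regularized risk minimization with i.i.d. heavy-tailed entries, and they predict a heavy-tailed form of universality. We know of no proof of such a limit for nonquadratic regression losses.

Here we show that (*i*) a deterministic limit persists without concentration; (*ii*) it depends on the law of the entries only through a Lévy–Khintchine triplet; and (*iii*) the Gaussian part of the triplet produces the scalar terms of ref. 2, while each jump contributes a random function. Theorem 1 treats ridge-penalized estimates for every triplet. Theorem 2 treats the unpenalized problem of ref. 2 under the additional conditions summarized in the abstract.

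The proof builds on the double leave-one-out idea of ref. 2. Removing an observation can now move some coefficients by a constant amount, so we replace linearization by a superposition principle for nonlinear responses. Function-valued cavity equations are familiar in physics (16). Our uniqueness proof combines bivariate recursions (17), mass transport and convexity (18, 19), and the sign that underlies Gaussian min–max comparison (5). We also use the random rounding method of Livshyts (20).

The theorems are stated in *Main Results*, specialized in *Examples*, and proved in *Derivation*.

## Main Results

Let $Y_i=X_i^\top\beta_0+\epsilon_i$, where $X_{ij}=\lambda_ix_{ij}$, and write $\mathcal X=(x_{ij})$. For $\tau\ge0$, let

$$\hat\beta=\operatorname{argmin}_{\beta\in\mathbb R^p}\ \sum_{i=1}^n\rho(Y_i-X_i^\top\beta)+\frac\tau2\|\beta\|^2. \tag{1}$$

If there are several minimizers, take the one of smallest norm. Put $\delta=\hat\beta-\beta_0$ and $r_\rho(p,n)=\|\delta\|/\sqrt n$. For $x_{ij}\sim\mathcal N(0,1/n)$ and $\tau=0$, this is the quantity studied in ref. 2. Throughout, $p/n\to\kappa\in(0,\infty)$ and the following assumptions hold.

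**A1.** The $x_{ij}$ are i.i.d. copies of a variable $x$ whose law may depend on $n$, and $\sum_{i\le n}x_{i1}$ converges in law.

**A2.** The $\epsilon_i$ are i.i.d. with $\mathbf E\epsilon^2<\infty$. The $\lambda_i$ are i.i.d. with $|\lambda|$ bounded away from $0$ and $\infty$. If $\tau>0$, the coordinates of $\beta_0$ are i.i.d. copies of a square-integrable variable $\beta_*$. These laws do not depend on $n$, and the families are independent of each other and of $\mathcal X$. If $\tau=0$, $\beta_0$ is any deterministic vector.

**A3.** The loss $\rho$ is convex, $\rho\ge\rho(0)=0$, and $\sqrt{1+\rho}$ is Lipschitz.

A3 allows the Huber and quantile losses and $|t|^q$ for $1\le q\le2$. We write $\psi=\rho'$.

The limit in A1 is infinitely divisible. Denote its characteristic function by $e^{\Psi}$, its Gaussian variance by $\sigma^2$, its Lévy measure by $\nu$, and its drift by $\gamma$. For $0<\eta\le1$, put $\gamma_\eta=\gamma-\int_{\eta<|x|\le1}x\,\nu(dx)$. By the classical convergence criterion (ref. 21, chap. 15), whenever $\nu\{\pm\eta\}=0$, the measure $nP(x\in\cdot)$ converges weakly to $\nu$ on $\{|x|>\eta\}$, and

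$$n\mathbf E(x;|x|\le\eta)\to\gamma_\eta,\qquad n\mathbf E(x^2;|x|\le\eta)\to\sigma^2+\int_{|x|\le\eta}x^2\,\nu(dx). \tag{2}$$

**The System.** Suppose that $\tau>0$ and $\psi$ is Lipschitz. The unknowns are four numbers $r,c,\hat r,\hat c\ge0$ and the laws of two random nondecreasing functions $v,b:\mathbb R\to\mathbb R$. These functions have deterministically bounded Lipschitz constants, and $v(0),b(0)$ are square integrable.

Let $\{x_k\}$ and $\{\hat x_k\}$ be Poisson processes with intensities $\kappa\nu$ and $\nu$. Let $b_k,v_k$ be copies of $b,v$, and let $Z,\hat Z$ be standard normal. Take all of these independent of each other and of $(\epsilon,\lambda,\beta_*)$. Define

$$\begin{aligned}
S(s)&=cs-rZ+\lim_{\eta\downarrow0}\Big[\sum_{|x_k|>\eta}x_kb_k(x_ks)+\kappa\gamma_\eta\mathbf Eb(0)\Big],\\
\hat S(s)&=\hat cs-\hat r\hat Z-\lim_{\eta\downarrow0}\Big[\sum_{|\hat x_k|>\eta}\hat x_kv_k(-\hat x_ks)+\gamma_\eta\mathbf Ev(0)\Big].
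\end{aligned} \tag{3}$$

The limits exist in probability, and $S,\hat S$ are continuous and nondecreasing (see Eq. **9**). The system is

$$\boxed{\begin{aligned}
&v(t)=\lambda\psi\big(\epsilon+\lambda[t-S(v(t))]\big),\qquad \tau\,(b(t)+\beta_*)+\hat S(b(t))=t,\\
&r^2=\sigma^2\kappa\,\mathbf Eb(0)^2,\qquad \hat r^2=\sigma^2\,\mathbf Ev(0)^2,\\
&\hat r\,c=\sigma^2\kappa\,\mathbf E[\hat Zb(0)],\qquad r\,\hat c=\sigma^2\,\mathbf E[Zv(0)].
\end{aligned}} \tag{S}$$

The first line defines new functions $v,b$, which are required to have the laws of $v_k,b_k$. If $\sigma=0$, we set $c=\hat c=0$.

Let $\hat{\mathcal L}_n$ be the empirical law of $\delta_1,\dots,\delta_p$, and let $W_2$ be the quadratic Wasserstein distance. Let $\rho_\eta(t)=\min_u\{\rho(u)+(t-u)^2/(2\eta)\}$. This loss has a Lipschitz derivative.

**Theorem 1.** *Assume A1–A3 and $\tau>0$.*

*(i) If $\psi$ is Lipschitz, system* **S** *has a solution, and all solutions give the same law $\mathcal L(\rho,\tau)$ to $b(0)$.*

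*(ii) For general $\rho$, the limit $\mathcal L(\rho,\tau)=\lim_{\eta\downarrow0}\mathcal L(\rho_\eta,\tau)$ exists in $W_2$.*

*In both cases, $W_2(\hat{\mathcal L}_n,\mathcal L(\rho,\tau))\to0$ in probability.*

Without a penalty we need a nondegeneracy condition, since A1 allows columns of zeros. Let $\varphi_n$ be the characteristic function of $x$. We use two conditions, each required for some $\omega,u_0>0$ and all large $n$:

$$\sup_yP(|\sqrt n\,x-y|\le\omega)\le1-\omega, \tag{B}$$

$$|\varphi_n(u)|^n\le\exp(-|u|^\omega)\quad\text{for }u_0\le|u|\le n^\omega. \tag{N}$$

**Theorem 2.** *Assume A1–A3, $\tau=0$, $\kappa<1$, and one of the following.*

*(a) Condition* **B** *holds, $\rho(t)>0$ for $t\ne0$, and either $\rho$ is strictly convex or $\epsilon$ has an almost everywhere positive density.*

*(b) Condition* **N** *holds, $\rho$ is even, $\psi$ is bi-Lipschitz, and the law of $\epsilon$ is symmetric and satisfies a Poincaré inequality.*

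*Compute $\mathcal L(\rho,\tau)$ for $\tau>0$ with $\beta_*=0$. Then $\mathcal L(\rho,0)=\lim_{\tau\downarrow0}\mathcal L(\rho,\tau)$ exists in $W_2$, and $W_2(\hat{\mathcal L}_n,\mathcal L(\rho,0))\to0$ in probability.*

Gaussian and double-exponential errors satisfy the error conditions of both cases.

**Corollary 1.** *Under either theorem, let $D\sim\mathcal L(\rho,\tau)$. Then $r_\rho^2(p,n)\to\kappa\mathbf ED^2$ in probability. For a new independent row $(x_j)$, the conditional characteristic function of the prediction error $\sum_jx_j\delta_j$ converges in probability to $\exp\{\kappa\mathbf E\Psi(uD)\}$.*

## Examples

**No Jumps.** Let $\nu=0$, $\gamma=0$, and $\sigma=1$. This holds when $\sqrt n\,x$ has a fixed law with mean 0 and variance 1. Put $\hat z=\epsilon+\lambda rZ$ and $\mathrm{prox}=\mathrm{prox}_{c\lambda^2}(\rho)=(\mathrm{Id}+c\lambda^2\psi)^{-1}$. When $r,\hat r>0$,

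$$b(t)=\frac{t+\hat r\hat Z-\tau\beta_*}{\tau+\hat c},\qquad v(0)=\frac{\hat z-\mathrm{prox}(\hat z)}{c\lambda}.$$

Gaussian integration by parts reduces **S** to

$$\mathbf E\,\mathrm{prox}'(\hat z)=1-\kappa+\tau c,\qquad \mathbf E\,\lambda^{-2}[\hat z-\mathrm{prox}(\hat z)]^2+\tau^2c^2\mathbf E\beta_*^2=\kappa r^2.$$

Setting $\tau=0$ gives the system of ref. 2.

**Median Regression with Contaminated Cells.** Start with $\mathcal N(0,1/n)$ entries. Replace each one, independently with probability $\pi/n$, by a draw from an arbitrary law $H$ on $\mathbb R\setminus\{0\}$. This is a cellwise contamination model (22) in which a fraction $1-e^{-\kappa\pi}$ of the rows is affected in the limit.

Here $\sigma=1$, $\nu=\pi H$, and **B** holds. Theorem 2(*a*) therefore covers unpenalized median, quantile, and Huber regression when the errors have finite variance and a positive density. No moment of $H$ is needed. If $\pi>0$, the limiting prediction error is not Gaussian unless $D=0$.

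**Infinite-Variance Predictors.** Let $\xi$ be symmetric with $P(|\xi|>t)\sim t^{-\alpha}$, $0<\alpha<2$, and put $x=n^{-1/\alpha}\xi$. Then $\sigma=\gamma=0$ and $\nu(|x|>t)=t^{-\alpha}$. Condition **N** holds because $1-\mathbf Ee^{iu\xi}\sim C|u|^\alpha$ at zero.

Suppose the loss and errors satisfy Theorem 2(*b*). For the estimate computed from the unscaled entries $\xi_{ij}$, we obtain, in probability,

$$n^{2/\alpha-1}\|\hat\beta-\beta_0\|_2^2\to\kappa\mathbf ED^2,\qquad \|\hat\beta-\beta_0\|_\alpha^\alpha\to\kappa\mathbf E|D|^\alpha.$$

The estimate is thus consistent in Euclidean norm, and both limits are the same for every $\xi$ with the stated tail.

**Least Squares.** In the last example, take $\rho(t)=t^2/2$, $\lambda=1$, and errors of variance $\sigma_\epsilon^2$. Let $\Theta=\sum_k\hat x_k^2$, a positive $\alpha/2$-stable variable, and define $c_*$ by $\mathbf E(1+c_*\Theta)^{-1}=1-\kappa$. Then

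$$\kappa\mathbf ED^2=\kappa\sigma_\epsilon^2\;\mathbf E(\Theta^{-1})\,\big[\mathbf E(1+c_*\Theta)^{-\alpha/2}\big]^{-2/\alpha}.$$

Replacing $\Theta$ by 1 returns the Gaussian value $\sigma_\epsilon^2\kappa/(1-\kappa)$.

To verify the formula, take $\tau>0$. The responses defined in *Derivation* are then affine. Their slopes are the diagonal entries of $(\mathrm{Id}+\mathcal X\mathcal X^\top/\tau)^{-1}$ and $(\mathcal X^\top\mathcal X+\tau)^{-1}$. Apply Lemma 3 with $\epsilon=\beta_*=0$, which does not affect the slopes. Their limiting laws are those of $U=(1+c_1\Theta)^{-1}$ and $Q=(\tau+c_2\Theta)^{-1}$, for some $c_1\ge0$ and with $c_2^{\alpha/2}=\mathbf EU^{\alpha/2}$.

Taking traces gives $\mathbf EU=1-\kappa+\kappa\tau\mathbf EQ$. Hence $c_2$ stays away from zero and $c_1\to c_*$ as $\tau\downarrow0$. Given $\mathcal X$, the inner product of the penalized and unpenalized errors (with $\beta_0=0$) has mean $\sigma_\epsilon^2\operatorname{tr}(\mathcal X^\top\mathcal X+\tau)^{-1}$. Eqs. **16** and **18** now give $\mathbf ED^2=\sigma_\epsilon^2\lim_{\tau\downarrow0}\mathbf EQ$, which is the formula.

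**Further Remarks.** Theorem 1 also covers sparse designs with a bounded mean number of nonzero entries per row. We do not treat unpenalized median or Huber regression when $\sigma=0$. For Gaussian designs, refs. 5 and 6 allow heavier-tailed errors than A2 does.

## Derivation

We first prove Theorem 1(*i*) in a form that treats observations and predictors alike. Call both *vertices*. Let $R_i$ be the residuals, and set

$$v_i=\lambda_i\psi(R_i),\qquad z=(v,\delta),\qquad J=\begin{pmatrix}0&\mathcal X\\-\mathcal X^\top&0\end{pmatrix}.$$

The gradient equation of **1** is $z=f(-Jz)$. Here $f$ acts coordinatewise, with $f_i(t)=\lambda_i\psi(\epsilon_i+\lambda_it)$ for observations and $f_j(t)=t/\tau-\beta_{0j}$ for predictors.

We use only the following structure. We have $f_k(t)=g_k(t-a_k)$, where $g_k$ is nondecreasing and $L$-Lipschitz, $g_k(0)=0$, and $\mathbf Ea_k^2<\infty$. The pairs $(g_k,a_k)$ are independent of each other and of $J$, with a fixed law for each type of vertex. For such a *model*, the first line of **S** reads $v(t)=f(t-S(v(t)))$ and $b(t)=f(t-\hat S(b(t)))$, with $f$ of the appropriate type.

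For an input $h$, let $z(h)$ solve $z=f(h-Jz)$. There is exactly one solution, because $f^{-1}+J$ is maximal and strongly monotone. Since $J$ is antisymmetric,

$$\|z(h)-z(\bar h)\|^2\le L\langle z(h)-z(\bar h),h-\bar h\rangle. \tag{4}$$

Thus $z(\cdot)$ is monotone and $L$-Lipschitz, whatever the size of $J$. Also $z(a)=0$, so $\|z(0)\|\le L\|a\|$. The *response* of vertex $k$ is the function $t\mapsto z_k(te_k)$, where $e_k$ is the $k$th basis vector. Constants $C$ may change from line to line.

**Leaving Out One Observation or Predictor.** Let $z^{(k)}$ be the solution map with vertex $k$ deleted, and let $\mathbf x=(J_{kj})_{j\ne k}$. If $z_k=s$, the other vertices receive the additional input $s\mathbf x$. Hence, exactly,

$$z_k=f_k\big(h_k-S_n(z_k)\big),\qquad S_n(s)=\langle\mathbf x,z^{(k)}(h_{-k}+s\mathbf x)\rangle. \tag{5}$$

The function $S_n$ is nondecreasing and $f_k(a_k)=0$. Therefore the argument $y_k=h_k-S_n(z_k)$ lies between $a_k$ and $h_k-S_n(0)$, which gives

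$$|z_k|/L\le|y_k-a_k|\le|h_k|+|a_k|+|S_n(0)|. \tag{6}$$

Call a model *smooth* if $a_k$, $g_k''$, and $1/g_k'$ are bounded by a constant. To approximate a general model, truncate $a_k$ at $\pm1/\eta$. Then mollify $g_k$ at scale $\eta\le1$, subtract its value at zero, and add $\eta t$. The resulting smooth model has Lipschitz constant at most $L+1$, and $|g_k^\eta(t)-g_k(t)|\le C\eta(1+|t|)$. Denote its solution map by $z^\eta$.

**Lemma 1.** *The variables $z_k(0)^2$ are uniformly integrable, and*

$$\lim_{\eta\downarrow0}\limsup_n\ n^{-1}\mathbf E\|z^\eta(0)-z(0)\|^2=0.$$

*Proof.* A change of $a$ is a change of input. By **4**, we may therefore assume that the $a_k$ are bounded.

*Step 1: reduction to bounded entries.* Fix $K_0$ with $\limsup\max(n,p)P(|x|>K_0)<1$. Join two vertices when their entry exceeds $K_0$ in absolute value. For $K>K_0$, let $T$ be the union of the components that contain an entry exceeding $K$. Counting self-avoiding paths that end in such an entry gives $P(k\in T)\le CnP(|x|>K)$.

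Solve the problem on $T^c$ with zero input, and extend the solution $w$ by zero. Then $w=z(h)$, where $h_k=a_k+(Jw)_k$ on $T$ and $h=0$ elsewhere. The same identity, with the same $h$, holds for the matrix in which entries exceeding $K$ are set to zero.

Condition on the positions and values of the entries exceeding $K_0$. The entries between $T$ and $T^c$ are then independent of each other and of $w$, with means and second moments $O(1/n)$. As $\|w\|\le L\|a\|$, we get $\mathbf E\|h\|^2\le C\mathbf E|T|$, where $C$ does not depend on $K$.

By **4**, truncation at $K$ changes $z(0)$ by at most $CnP(|x|>K)$ in mean square per coordinate. This is small for large $K$, uniformly over the smooth approximations. We may thus assume $|x|\le K$.

*Step 2: uniform integrability.* For $3\le q\le4$ and deterministic $w$, Rosenthal's inequality and **2** give

$$\mathbf E|\langle\mathbf x,w\rangle|^q\le Cn^{-1}\sum_j|w_j|^q. \tag{7}$$

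All moments of $\|\mathbf x\|$ are bounded as well.

For $M>0$, replace $f$ by $(f^{-1}+M\,\mathrm{Id})^{-1}$, whose Lipschitz constant is at most $(M+1/L)^{-1}$. Let $u^0=0$, and let $u^{t+1}$ be the solution of this new model with input $Mu^t$. This iteration is a contraction with ratio $M/(M+1/L)$ and fixed point $z(0)$.

Let $w^t$ be the same iteration with vertex $k$ deleted. Eqs. **4** and **6** yield

$$\|u^t_{-k}-w^t\|\le\frac{\|\mathbf x\|}M\sum_{s\le t}|u_k^s|$$

and

$$|u_k^{t+1}|\le|u_k^t|+\frac{|a_k|}M+\frac{\|\mathbf x\|^2}{M^2}\sum_{s\le t}|u_k^s|+\frac{|\langle\mathbf x,w^{t+1}\rangle|}M. \tag{8}$$

Let $m_t(q)$ be the largest $L^q$ norm of a coordinate of the $t$th iterate, over all deterministic deletions of vertices. It is finite for each $n$, and **8** holds after any such deletion.

By **7**, the last term of **8** has $L^q$ norm at most $Cm_{t+1}(q)/M$. For $M=2C$, it can be absorbed into the left side. Hölder's inequality and induction now bound $m_t(q_t)$ uniformly in $n$, where $q_t=3+1/(t+1)$.

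Thus $z(0)$ is approximated arbitrarily well, in mean square per coordinate, by vectors with bounded third moments. Exchangeability within each type gives uniform integrability.

*Step 3: smoothing.* Put $y=-Jz(0)$ and $y^\eta=-Jz^\eta(0)$. By **6** and the independence of $\mathbf x$ and $z^{(k)}(0)$, we have $\mathbf E\|y\|^2+\mathbf E\|y^\eta\|^2\le Cn$. So $\zeta=f(y)-f^\eta(y)$ satisfies $\mathbf E\|\zeta\|^2\le C\eta^2n$ for small $\eta$. Monotonicity and antisymmetry give

$$\|z(0)-\zeta-z^\eta(0)\|^2\le-(L+1)\langle\zeta,y-y^\eta\rangle.$$

The right side has expectation at most $C\eta n$. ∎

**Superposition of Responses.** We first record a property of **3**. For $\eta\le1$,

$$S(s)=cs-rZ+\kappa\gamma_\eta\mathbf Eb(0)+\sum_{|x_k|>\eta}x_kb_k(x_ks)+M_\eta+O\Big(|s|\sum_{|x_k|\le\eta}x_k^2\Big). \tag{9}$$

Here $M_\eta$ is the compensated Poisson sum of $x_kb_k(0)$ over $|x_k|\le\eta$. Its variance is $\kappa\mathbf Eb(0)^2\int_{|x|\le\eta}x^2\nu(dx)$. The last term is the absolutely convergent sum of the nondecreasing functions $x_k[b_k(x_ks)-b_k(0)]$. This proves that the limit in **3** exists. The same holds for $\hat S$.

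We say that laws of responses *converge* if they converge weakly for the locally uniform topology and the second moments of their values at zero converge. The last two terms of **9** are uniformly small along such a sequence as $\eta\downarrow0$. Moreover, $s\mapsto s-f(t-S(s))$ is continuous with slope at least one, so its root depends continuously on $(f,S)$. Hence the output law of the recursion, jointly with $Z$, is continuous in the input law, in $(r,c)$, and in the law of $f$.

**Lemma 2.** *Consider deterministic smooth problems with common constants, having $n+O(1)$ observations and $p+O(1)$ predictors. Suppose that the empirical laws of their two types of responses converge to the laws of $v$ and $b$. Add an independent observation.*

*(i) At zero input, $S_n$ converges in law, locally uniformly, to $S$, with $r^2=\sigma^2\kappa\mathbf Eb(0)^2$ and $c=\sigma^2\kappa\mathbf Eb'(0)$.*

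*(ii) The response of a uniformly chosen old vertex changes by $o_P(1)$, locally uniformly. The old coordinates of $z(0)$ change by $O_P(1)$ in norm.*

*The same holds for an added predictor, with $\hat S$, $\hat r^2=\sigma^2\mathbf Ev(0)^2$, and $\hat c=\sigma^2\mathbf Ev'(0)$.*

*Proof.* Let $z$ be the old solution map. Write $A=f^{-1}$, $\Delta(h)=z(h)-z(0)$, and

$$G(h)=\big(\operatorname{diag}A'(z(h))+J\big)^{-1},\qquad G=G(0).$$

The matrix $G(h)$ is the derivative of $z$ at $h$, and $\|G(h)\|\le L$. Since $A''$ is bounded, the responses have uniformly Lipschitz derivatives. In particular, $b'(0)$ is a continuous functional of $b$.

Substitute the candidates $z(0)+Gh$ and $z(0)+\Delta(h)+\Delta(\bar h)$ into $A(z)+Jz$. Taylor's formula bounds their errors, and **4** gives

$$\|\Delta(h)-Gh\|\le C\|Gh\|_4^2,\qquad \|\Delta(h+\bar h)-\Delta(h)-\Delta(\bar h)\|\le C\|\Delta(h)\circ\Delta(\bar h)\|, \tag{10}$$

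where $\circ$ is the coordinatewise product.

Let $I$ be uniform among the vertices of one type. The resolvent identity and the Cauchy–Schwarz inequality give

$$\Big|\frac d{dt}\Delta_l(te_I)\Big|=|G(te_I)_{lI}|\le|G_{lI}|+C\Big(\sum_kG_{lk}^2\,\Delta_k(te_I)^2\Big)^{1/2}.$$

We have $\mathbf EG_{lI}^2\le C/n$ and $\sum_kG_{lk}^2\le L^2$. By Gronwall's lemma, $\max_l\mathbf E\Delta_l(te_I)^2\le C_t/n$, with $C_t$ locally bounded in $t$. Consequently, if $(h,t)$ is independent of $I$ and $\|h\|+|t|=O_P(1)$, then

$$\|\Delta(h+te_I)-\Delta(h)-\Delta(te_I)\|=o_P(1),\qquad \Delta_I(h)=o_P(1). \tag{11}$$

Fix $\eta\le1$ with $\nu\{\pm\eta\}=0$. We can represent the new row as

$$\mathbf x=\mathbf x^0+\sum_{m\le N}t_me_{I_m},$$

up to an $o_P(1)$ error supported on the indices $I_m$. Here $\mathbf x^0$ has i.i.d. entries conditioned on $|x|\le\eta$, and the $t_m$ are conditioned on $|x|>\eta$. The count $N$ is binomial with bounded mean, the $I_m$ are uniform predictors, and all of these variables are independent.

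Apply **11** to one large entry at a time. Each piece of $\mathbf x$ is independent of the vectors $\Delta$ produced by the other pieces, and its inner product with any independent vector of bounded norm is $o_P(1)$. The cross terms therefore vanish. Writing $b_j$ for the response of predictor $j$, we obtain

$$S_n(s)=\sum_jx_j^0b_j(0)+\langle\mathbf x^0,\Delta(s\mathbf x^0)\rangle+\sum_{m\le N}t_mb_{I_m}(t_ms)+o_P(1). \tag{12}$$

The last sum converges in law to the Poisson sum in **9**.

For the middle term, note that $\|\mathbf E\mathbf x^0\|\to0$. The entries of $\mathbf x^0$ have variance at most $C/n$ and fourth central moment at most $C\eta^2/n$, with $C$ independent of $\eta$. Expanding moments gives

$$\mathbf E\|G\mathbf x^0\|_4^4+\operatorname{var}\langle\mathbf x^0,G\mathbf x^0\rangle\le C\eta^2+o(1).$$

Since $G_{jj}=b_j'(0)$, Eqs. **2** and **10** show that the middle term tends to $cs$ in probability as $n\to\infty$ and then $\eta\downarrow0$.

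The first sum in **12** is independent of the last. Its mean tends to $\kappa\gamma_\eta\mathbf Eb(0)$. After centering, it tends in law to $\mathcal N(0,r^2)$ in the same double limit. Indeed, truncating the $b_j(0)$ at a large level $M$ costs little variance, and the third absolute moments of the truncated terms s sum to $O(\eta M)$.

This proves (*i*) for finitely many values of $s$ jointly. The Lipschitz constant $L\|\mathbf x\|^2$ of $S_n$ is tight, so the convergence is locally uniform.

For (*ii*), give the enlarged problem the input $te_I$. The old vertices take the values $z(te_I+s^*\mathbf x)$, where $s^*=O_P(1)$ by **6**. Eq. **11** holds with $h=s\mathbf x$ for each fixed $s$. By the Lipschitz bound, it holds uniformly on bounded sets of $s$. Thus $z_I(te_I+s^*\mathbf x)=z_I(te_I)+o_P(1)$. The norm bound follows from **4** with $t=0$.

For an added predictor, exchange the two types and replace $x$ by $-x$. ∎

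**Passing to the Limiting System.**

**Lemma 3.** *In a smooth model, the pair of empirical laws of responses is tight. Every subsequential limit almost surely solves* **S**.

*Proof.* Denote the empirical laws by $\mu_n^v$ and $\mu_n^b$. They are tight by Lemma 1 and the common Lipschitz bound. Let $\mathcal T\mu$ be the law of $v$ produced by **S** from $b_k\sim\mu$, with $r,c$ as in Lemma 2.

We apply Lemma 2 conditionally, using a Skorokhod representation along subsequences. By part (*ii*) and exchangeability, deleting observation 2 changes the response $v_1$ of observation 1 by $o_P(1)$, and conversely. Deleting both changes $\mu_n^b$ by $o_P(1)$.

The two modified responses are conditionally independent given the problem without both observations. By **5** and Lemma 2(*i*), the conditional law of each is asymptotic to $\mathcal T\mu_n^b$. For a bounded Lipschitz test function $\phi$, exchangeability therefore gives

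$$\mathbf E\Big(\int\phi\,d\mu_n^v-\int\phi\,d\mathcal T\mu_n^b\Big)^2=\mathbf E\prod_{i=1}^2\Big(\phi(v_i)-\int\phi\,d\mathcal T\mu_n^b\Big)+o(1)\to0.$$

The same argument applies to predictors. Every limit thus satisfies the first two lines of **S**.

Finally, $v(t)$ depends on $(t,Z)$ only through $t+rZ$. Gaussian integration by parts gives $\mathbf E[Zv(0)]=r\mathbf Ev'(0)$, and likewise $\mathbf E[\hat Zb(0)]=\hat r\mathbf Eb'(0)$. This is the third line. ∎

**Uniqueness of the Limit.**

**Lemma 4.** *In any model, all solutions of* **S** *give the same laws to $v(0)$ and $b(0)$.*

*Proof.* Mark a second solution with bars. Given couplings of $(v,\bar v)$ and $(b,\bar b)$, run both recursions with the same $f$, Gaussian variables, and Poisson points. This maps the compact convex set of pairs of couplings into itself, continuously by **9**. The Schauder–Tychonoff theorem gives a fixed pair of couplings, which we use from now on.

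*Large jumps.* Choose $K\ge1$ with $\max(1,\kappa)\nu(|x|>K)<1$. Take a root that is an observation or a predictor with odds $1:\kappa$. Unfold the recursion along jumps larger than $K$. This produces a subcritical two-type Poisson tree, which is almost surely finite.

Each vertex $k$ carries independent data. These consist of $f_k$ and a pair $(S_k^K,\bar S_k^K)$, formed as in **3** without the large jumps. The value at zero of the root's response is the root coordinate of the solution of

$$z_k=f_k\big(-S_k^K(z_k)-(Jz)_k\big),$$

where $J$ is now the antisymmetric matrix of the tree. Subtract the barred equations and use monotonicity. This gives

$$\sum_kH_k\le0,\qquad H_k=\frac{(z_k-\bar z_k)^2}L+(z_k-\bar z_k)\big[S_k^K(z_k)-\bar S_k^K(\bar z_k)\big].$$

Given the unrooted marked tree, the root is uniformly distributed. Indeed, the tree is the limit of the component of a uniform vertex in a bipartite Erdős–Rényi graph with independent marks (18). Hence

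$$\mathbf EH_{\rm root}\le0, \tag{13}$$

provided that $H_{\rm root}$ is integrable. We verify this while evaluating the terms of **9**, giving weights $1$ and $\kappa$ to the two types of root.

*Intermediate jumps.* Take independent pairs $(v,\bar v)$ and $(b,\bar b)$. Let $(s,u)$ solve the two-vertex problem

$$s=v(-xu),\qquad u=b(xs),$$

and define $(\bar s,\bar u)$ likewise. By **4**,

$$\|(s,u)\|\le(1+L|x|)\,\|(v(0),b(0))\|. \tag{14}$$

The Mecke formula (ref. 23, Theorem 4.1) evaluates an expected sum over Poisson points by inserting one point and integrating against the intensity. Inserting a jump $x$ at either type of root produces exactly this two-vertex problem. The jumps with $\eta<|x|\le K$ therefore contribute

$$\kappa\int_{\eta<|x|\le K}x\,\mathbf E[(s-\bar s)(u-\bar u)]\,\nu(dx)$$

for an observation, and the negative of this for a predictor. Both contributions are absolutely integrable by **14**, so they cancel.

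*Drift and small jumps.* The drift terms are

$$\pm\kappa\gamma_\eta\,\mathbf E[v(0)-\bar v(0)]\;\mathbf E[b(0)-\bar b(0)],$$

and they cancel as well. The terms containing $M_\eta$ vanish as $\eta\downarrow0$, by the Cauchy–Schwarz inequality. So do the remainders in **9**, because the Mecke formula and **14** give, at the root,

$$\mathbf E\Big[(z^2+\bar z^2)\sum_{|x_k|\le\eta}x_k^2\Big]\le C\int_{|x|\le\eta}x^2\,\nu(dx).$$

*Gaussian terms.* These are absent if $\sigma=0$. Otherwise, abbreviate $v(0),b(0)$ to $v,b$, and similarly for the barred values. The scalar equations of **S** give

$$\begin{aligned}
\Gamma_{12}&:=\mathbf E[v(\bar c\bar v-\bar rZ)]+\kappa\mathbf E[\bar b(\hat cb-\hat r\hat Z)]\\
&=\bar c\Big(\mathbf Ev\bar v-\sqrt{\mathbf Ev^2\,\mathbf E\bar v^2}\Big)+\kappa\hat c\Big(\mathbf Eb\bar b-\sqrt{\mathbf Eb^2\,\mathbf E\bar b^2}\Big)\le0.
\end{aligned}$$

Exchanging the solutions gives $\Gamma_{21}\le0$, and using the same solution twice gives zero. The total Gaussian contribution is therefore $-\Gamma_{12}-\Gamma_{21}\ge0$. Eq. **13** now yields

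$$\mathbf E(v-\bar v)^2+\kappa\mathbf E(b-\bar b)^2\le0. \tag{15}$$

This proves the lemma. ∎

*Proof of Theorem 1(i).* For smooth models, Lemmas 3 and 4 give existence of a solution. They also give $W_2$ convergence in probability of the empirical laws of both parts of $z(0)$.

For a general model, Lemma 1 shows that the limiting laws of its smooth approximations are Cauchy in $W_2$. It also shows that the original empirical laws converge to their limits.

Choose a solution from Lemma 3 for each approximation. The response laws are tight, and $c,\hat c$ are bounded. Along a subsequence, the continuity noted after **9** lets us pass to the limit in every equation of **S**. Lemma 4 completes the proof. ∎

**Nondifferentiable Losses.** By A3, every $w\in\partial\rho(t)$ satisfies $w^2\le C(1+\rho(t))$. Hence

$$0\le\rho-\rho_\eta\le C\eta(1+\rho).$$

Both objective functions in **1** are $O_P(n)$ at $\beta_0$. Since $\tau>0$, strong convexity shows that the squared distance between their minimizers is at most $\eta\,O_P(n)$, uniformly in small $\eta$. Thus $\mathcal L(\rho_\eta,\tau)$ is Cauchy in $W_2$, and its limit is the limit of $\hat{\mathcal L}_n$. This proves Theorem 1(*ii*). ∎

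**Removing the Penalty.** We turn to Theorem 2. Let $\tau_n>0$ be any sequence tending to zero, and let $\bar\delta$ minimize $\sum_i\rho(\epsilon_i-X_i^\top d)+\tau_n\|d\|^2/2$. By Theorem 1 and a diagonal argument, it suffices to prove

$$\|\delta-\bar\delta\|=o_P(\sqrt n). \tag{16}$$

Let $R,\bar R$ be the two residual vectors. Choose subgradients $w_i\in\partial\rho(R_i)$ and $\bar w_i\in\partial\rho(\bar R_i)$ with $X^\top w=0$ and $X^\top\bar w=\tau_n\bar\delta$. Then

$$0\le\sum_i(w_i-\bar w_i)(R_i-\bar R_i)=\tau_n\langle\bar\delta,\delta-\bar\delta\rangle\le\tau_n\|\delta\|^2/4, \tag{17}$$

and every summand is nonnegative.

Below, *with high probability* means with probability tending to one. Comparison with $d=0$ shows that both optimal values are at most $Cn$ with high probability. Consequently $\|w\|^2+\|\bar w\|^2\le Cn$ and $\|X^\top\bar w\|=o_P(\sqrt n)$.

Under A1, **B** implies **N**, with different constants. To see this, let $\tilde x$ be the difference of two independent entries. Condition **B** and the bound $n\mathbf E\min(1,\tilde x^2)\le C$ give $P(\omega\le\sqrt n|\tilde x|\le M)\ge\omega/2$ for large $M$. Hence $1-|\varphi_n(u)|^2\ge u^2/(Cn)$ for $|u|\le\sqrt n/M$.

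Call a vector *$\theta$-spread* if at least $\theta n$ of its coordinates have absolute value in $[\theta,1/\theta]$.

**Lemma 5.** *Assume A1 and* **N**, *and fix $\theta>0$. There are constants $C,K$ such that the following hold for each fixed $\eta>0$.*

*(i) For large $n$, every $\theta$-spread $d$ satisfies $P(|\sum_jx_jd_j|\le\eta)\le C\eta$.*

*(ii) With high probability, every $d$ with $\|\mathcal Xd\|\le\eta\sqrt n$ has an approximation $\tilde d\in\eta\mathbb Z^p$ such that $\|d-\tilde d\|_\infty\le\eta$ and $|(\mathcal X\tilde d)_i|\le K\eta$ for all but $\theta n$ indices. The same holds for $\mathcal X^\top$.*

*Proof.* Esseen's inequality bounds the probability in (*i*) by $C\eta\int_{|u|\le1/\eta}\prod_j|\varphi_n(ud_j)|\,du$. For large $n$, **N** bounds this integral independently of $\eta$.

For (*ii*), the row norms are i.i.d. and tight. With high probability, all but $\theta n/3$ of them are at most some constant $M$. Round the coordinates of $d$ independently and without bias to neighboring lattice points. On each such row, the rounding error has variance at most $M^2\eta^2$. For large $K$, some rounding therefore has error above $K\eta/2$ on at most $\theta n/3$ of these rows. At most $4n/K^2\le\theta n/3$ coordinates of $\mathcal Xd$ exceed $K\eta/2$. ∎

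*Proof of Theorem 2(b).* Let $D_j$ be the distance from column $j$ of $\mathcal X$ to the span of the other columns. Let $\Pi$ project onto the orthogonal complement of that span, and let $g$ be an independent standard Gaussian vector. Given $\Pi$,

$$\mathbf Ee^{-D_j^2/(2t^2)}=\mathbf E\prod_i\varphi_n\big((\Pi g)_i/t\big).$$

Since $\operatorname{tr}\Pi\ge n-p$, a fixed fraction of the $\Pi_{ii}$ are bounded below. Apply Gaussian concentration to a sum of Lipschitz bump functions of the $(\Pi g)_i$. It shows that at least $n/C$ of them have absolute value in $[1,3]$, except with probability $e^{-n/C}$. Thus **N** gives

$$P(D_j\le t)\le2\exp(-t^{-\omega}/C)+2e^{-n/C},\qquad 3n^{-\omega}\le t\le1/u_0.$$

A union bound gives $\min_jD_j>3n^{-\omega}$ with high probability. Integrating the tail then gives $\sum_jD_j^{-4}=O_P(n)$.

We next condition on the design and use the randomness of the errors, as in ref. 24. Since $\psi$ is bi-Lipschitz, subtracting gradient equations shows that $\mathcal X\delta$ and $\mathcal X\bar\delta$ are $C$-Lipschitz functions of $\epsilon$. So $\delta_j$ and $\bar\delta_j$ are $(C/D_j)$-Lipschitz. They are also odd, and hence centered. The tensorized Poincaré inequality, applied to these functions and their squares, yields

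$$\mathbf E\big(\|\delta\|_4^4+\|\bar\delta\|_4^4\mid\mathcal X,\lambda\big)\le C\sum_jD_j^{-4}=O_P(n). \tag{18}$$

Put $d=\delta-\bar\delta$. By **17** and strong convexity, $\|\mathcal Xd\|=o_P(\sqrt n)$.

If **16** fails, then along a subsequence, with probability bounded away from zero, $\|d\|^2\ge n/C$ and $\|d\|_4^4\le Cn$. These bounds make $d$ spread, with a fixed spread constant. For small $\eta$, its rounding $\tilde d$ is spread as well.

Take $\theta<1-\kappa$ in Lemma 5(*ii*). There are at most $C^n\eta^{-p}$ possible roundings and $2^n$ exceptional sets of rows. By Lemma 5(*i*), the probability that such a $\tilde d$ exists is at most $C^n\eta^{(1-\theta)n-p}$, with $C$ independent of $\eta$. This tends to zero for small $\eta$, a contradiction. ∎

*Proof of Theorem 2(a). Step 1: reduction to residuals.* We use the following theorem of Tikhomirov (25). Suppose that an $N\times m$ matrix has i.i.d. entries $\xi$ with $\sup_yP(|\xi-y|\le1)\le1-\omega$, and that $N/m\ge\varrho>1$. Then, for large $N$, its smallest singular value exceeds $\sqrt N/C$ with probability at least $1-e^{-N/C}$. Here $C$ and the threshold for $N$ depend only on $\omega$ and $\varrho$.

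A union bound over sets of rows gives $\theta_0>0$ such that, with high probability,

$$\|d\|\le C\|(Xd)_I\|\quad\text{for all $d$ and all sets $I$ with }|I|\ge(1-\theta_0)n. \tag{19}$$

The empirical laws of $R$ and $\bar R$ are tight, because $\rho$ is coercive. Hence **19** gives $\|\delta\|=O_P(\sqrt n)$, and the sum in **17** is $o_P(n)$.

By **19** again, it suffices to prove that $R_i-\bar R_i\to0$ in probability for a uniform index $i$. For strictly convex $\rho$, this follows at once from **17** and tightness. Assume from now on that $\epsilon$ has a positive density.

*Step 2: the limiting laws of $(R_i,w_i)$ and $(\bar R_i,\bar w_i)$ have no atoms.* Fix a point $(R^*,w^*)$ and $0<\theta<1-\kappa$. We show that, for small $\eta$, fewer than $\theta n$ pairs $(R_i,w_i)$ lie within $\eta$ of this point, with high probability. The proof for the barred pairs is identical. We condition on $\lambda$, and constants do not depend on $\eta$.

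Let $E$ be the subset of $[-M,M]$ on which the error density is at most $M$. For large $M$, the set $I=\{i:\epsilon_i\in E,\ |R_i|\le M\}$ has at least $(1-\theta/4)n$ elements with high probability. For any fixed $X$, index set $I$, and vector $\tilde R$,

$$P\big(\epsilon_I\in E^I,\ \operatorname{dist}(\epsilon_I-\tilde R,\operatorname{range}X_I)\le\eta\sqrt n\big)\le C^n\eta^{|I|-p}. \tag{20}$$

Indeed, the joint density is at most $M^n$ on this event. The event also lies in a product of a ball of radius $M\sqrt n$ in the range and a ball of radius $\eta\sqrt n$ in its orthogonal complement.

First use **20** with $\tilde R=0$ and a union bound over index sets. For a small constant $\eta_0$, with high probability, fewer than $(1+\kappa)n/2$ indices in $I$ have $|R_i|\le\eta_0$. Since $0$ is the only minimizer of $\rho$, the vector $v=\lambda\circ w$ is spread, with a fixed spread constant.

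Round $v$ to $\tilde v$ by Lemma 5(*ii*), allowing $\theta n/4$ exceptional columns. Round $R_I$ to $\tilde R\in\eta\mathbb Z^I$. We count the possible outcomes:

- Each $i\in I$ allows $O(1/\eta)$ values of $(\tilde R_i,\tilde v_i)$, because the pair is near a bounded part of a monotone curve.
- If $(R_i,w_i)$ is also within $\eta$ of $(R^*,w^*)$, only $O(1)$ values are possible.
- There are at most $C^n\eta^{-|I^c|}$ values of $\tilde v_{I^c}$, because $\|v\|^2\le Cn$.

If $\theta n$ pairs are near $(R^*,w^*)$, at least $3\theta n/4$ of them have indices in $I$. There are then at most $C^n\eta^{-n+3\theta n/4}$ candidates, including the choices of index sets.

For each candidate, the constraints on $\mathcal X^\top\tilde v$ have probability at most $C^n\eta^{p-\theta n/4}$, by Lemma 5(*i*). Given $\mathcal X$, the event in **20** has probability at most $C^n\eta^{n-p-\theta n/4}$. The union bound is $C^n\eta^{\theta n/4}$, which tends to zero for small $\eta$.

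*Step 3: varying one error.* Regard $R_i$ and $\bar R_i$ as functions of $t=\epsilon_i$, with all other data fixed. With any positive ridge penalty, leaving out observation $i$ gives

$$t=R_i+\lambda_iS_n(\lambda_iw_i),\qquad w_i\in\partial\rho(R_i),$$

where $S_n$ is nondecreasing and does not depend on $t$. The residual is therefore nondecreasing and 1-Lipschitz in $t$. It has slope one while it lies in an open interval on which $\rho$ is affine. These properties survive pointwise limits. They thus hold for the minimum-norm minimizer, which is the limit of ridge estimates.

For a uniform index $i$, take a subsequential limit in law of $(R_i(\cdot),\bar R_i(\cdot),\epsilon_i,w_i,\bar w_i)$. Call it $(R(\cdot),\bar R(\cdot),\epsilon,w,\bar w)$. The two functions retain the properties above and are jointly independent of $\epsilon$. By **17**,

$$(w-\bar w)\big(R(\epsilon)-\bar R(\epsilon)\big)=0\quad\text{almost surely}.$$

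If the residuals differ, then $w=\bar w$, and both residuals lie in a maximal interval on which $\rho$ is affine with slope $w$. There are countably many such intervals. By Step 2, both residuals are almost surely interior points.

The density of $\epsilon$ is positive. Hence, almost surely, for Lebesgue-almost every $t$, either $R(t)=\bar R(t)$, or both values lie inside the same affine interval and both functions have slope one. Thus $(R-\bar R)'=0$ almost everywhere, and $R-\bar R$ is constant.

If this constant were nonzero, $R$ would have slope one everywhere, and $\rho$ would be affine on every interval of a fixed positive length. This is impossible, since $\rho$ has a unique minimizer. So $R=\bar R$, which proves **16**. ∎

*Proof of Corollary 1.* The first claim is convergence of second moments. By A1 and **2**, $n(\varphi_n(u)-1)$ converges locally uniformly to $\Psi(u)$ and is bounded by $C(1+u^2)$. Convergence in $W_2$ therefore gives, in probability,

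$$\sum_j\big(\varphi_n(u\delta_j)-1\big)\to\kappa\mathbf E\Psi(uD).$$

It also gives $\max_j|\delta_j|=o_P(\sqrt n)$, so $\sum_j|\varphi_n(u\delta_j)-1|^2=o_P(1)$. Hence $\prod_j\varphi_n(u\delta_j)\to\exp\{\kappa\mathbf E\Psi(uD)\}$ in probability. ∎

---

1. Huber PJ (1973) Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann Stat* 1:799–821.
2. El Karoui N, Bean D, Bickel PJ, Lim C, Yu B (2013) On robust regression with high-dimensional predictors. *Proc Natl Acad Sci USA* 110:14557–14562.
3. El Karoui N (2013) Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: Rigorous results. arXiv:1311.2445.
4. Donoho D, Montanari A (2016) High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab Theory Relat Fields* 166:935–969.
5. Thrampoulidis C, Abbasi E, Hassibi B (2018) Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans Inf Theory* 64:5592–5628.
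6. Bellec PC, Koriyama T (2023) Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
7. El Karoui N (2018) On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab Theory Relat Fields* 170:95–175.
8. Han Q, Shen Y (2023) Universality of regularized regression estimators in high dimensions. *Ann Stat* 51:1799–1823.
9. Montanari A, Saeed B (2022) Universality of empirical risk minimization. arXiv:2202.08832.
10. Zhang T, Louart C, Tiomoko M, Liao Z (2026) An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
11. Adomaityte U, Defilippis L, Loureiro B, Sicuro G (2023) High-dimensional robust regression under heavy-tailed data: Asymptotics and universality. arXiv:2309.16476.
12. Belinschi S, Dembo A, Guionnet A (2009) Spectral measure of heavy tailed band and covariance random matrices. *Commun Math Phys* 289:1023–1055.
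13. Bordenave C, Caputo P, Chafaï D (2011) Spectrum of large random reversible Markov chains: Heavy-tailed weights on the complete graph. *Ann Probab* 39:1544–1590.
14. Jung P (2018) Lévy–Khintchine random matrices and the Poisson weighted infinite skeleton tree. *Trans Am Math Soc* 370:641–668.
15. Takanami K, Takahashi T, Kabashima Y (2026) Asymptotic analysis of empirical risk minimization on entry-wise i.i.d. heavy-tailed data. arXiv:2610.07637.
16. Mézard M, Parisi G (2001) The Bethe lattice spin glass revisited. *Eur Phys J B* 20:217–233.
17. Aldous DJ, Bandyopadhyay A (2005) A survey of max-type recursive distributional equations. *Ann Appl Probab* 15:1047–1110.
18. Aldous D, Lyons R (2007) Processes on unimodular random networks. *Electron J Probab* 12:1454–1508.
19. Anantharam V, Salez J (2016) The densest subgraph problem in sparse random graphs. *Ann Appl Probab* 26:305–327.
20. Livshyts GV (2021) The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J Anal Math* 145:257–306.
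21. Kallenberg O (2002) *Foundations of Modern Probability* (Springer, New York), 2nd Ed.
22. Alqallaf F, Van Aelst S, Yohai VJ, Zamar RH (2009) Propagation of outliers in multivariate data. *Ann Stat* 37:311–331.
23. Last G, Penrose M (2017) *Lectures on the Poisson Process* (Cambridge Univ Press, Cambridge, UK).
24. Lei L, Bickel PJ, El Karoui N (2018) Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probab Theory Relat Fields* 172:983–1079.
25. Tikhomirov KE (2016) The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J Math* 212:289–314.
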